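# Fair Regression: Exact Statistical Parity from Two Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical parity asks that a real-valued prediction be independent of a protected attribute. Matching a few moments across groups is usually regarded as a weak substitute. We show that for the randomized predictors of Agarwal, Dudík and Wu (2019), two moments already suffice for exact independence. There is an explicit random affine map, unbiased and of finite variance, that makes any $[-1,1]$-valued predictor with equal group means and variances exactly fair. The map uses neither the data nor the attribute, and it sends linear models to linear models and tree ensembles to tree ensembles. One moment does not suffice. With $k\ge3$ matched moments, the added square loss is at most $\tan^2(\pi/k)$. This is asymptotically optimal, including the constant, even among arbitrary attribute-blind predictors. For linear regression, we obtain a semidefinite description of the averages of exactly fair mixtures. With two groups, deciding whether such a mixture beats the best constant takes only linear algebra, whereas the same question for finite mixtures is NP-hard.

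## 1. Introduction

Scores used in lending, hiring and admissions are often required to behave alike across demographic groups. One way to formalize this is to equalize a few moments of the score (Calders et al., 2013; Johnson et al., 2016; Komiyama et al., 2018). Such constraints are smooth and finite in number, but the groups can still be selected at very different rates. The other way is *statistical parity* (SP), which equalizes the entire distribution.

Agarwal, Dudík and Wu (2019), henceforth ADW, impose SP on *randomized predictors*, that is, on distributions over a model class. They handle the resulting continuum of constraints by rounding predictions to a grid. Their formulation suggests a question: *how many moments must be matched before a mixture of regressors from the original class can be made exactly fair, and at what cost?*

One might expect that no finite number is enough. Independent additive noise never equalizes two distinct bounded distributions, because their characteristic functions are analytic and that of the noise is nonzero near the origin. Randomizing the slope as well changes the answer. Draw an angle $\Theta$ with density $(1+\sqrt2\cos\theta)^2/(4\pi)$, and replace $f:\mathcal X\to[-1,1]$ by

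$$
\frac{2f(x)+2\sqrt2\sin\Theta}{1+\sqrt2\cos\Theta}. \tag{1}
$$

This prediction has mean $f(x)$ and variance $2+f(x)^2$. We prove that its distribution function is a *quadratic polynomial in $f(x)$*. So if $f$ has the same mean and variance in all groups, then (1) is independent of the attribute.

We develop this in three directions.

- A version of (1) with $k$ moments adds at most $\tan^2(\pi/k)$ to the square loss. It reduces fair regression, at any fairness slack, to constraints on $k$ moments per group (Theorems 1 and 2).
- The worst-case cost of passing from $k$ matched moments to SP is $(1+o(1))\pi^2/k^2$. Leaving the model class does not lower it (Theorem 3).
- For linear regression, the first two moments are the only obstruction to exact parity (Theorem 4). This fails for finite mixtures, where the problem is NP-hard (Theorem 5).

The closest work on moments is by Aswani and Olfat (2019), whose hierarchy of moment constraints imposes independence in the limit of infinitely many levels. At a finite level $k$, the group distributions are within Wasserstein distance $O(1/k)$ (Kong and Valiant, 2017), which does not control selection rates. We obtain exact independence at every level $k\ge2$.

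For linear models, Woodworth et al. (2017) observe, in the context of equalized odds, that a nontrivial fair predictor may not exist, and they propose a second-moment relaxation. Deza et al. (2024) note that fitting one linear regressor under discretized SP is NP-hard, and they use mixed-integer programming. Closed-form linear solutions are known for Gaussian features when the attribute is available at prediction time (Chzhen and Schreuder, 2022; Fukuchi and Sakuma, 2023). Optimal transport describes the best *unrestricted* fair predictor, with the attribute (Chzhen et al., 2020; Le Gouic et al., 2020) or without it (Divol and Gaucher, 2024; Generali Lince et al., 2026). Our construction needs no Gaussian assumption, does not read the attribute, and stays in the class.

Several ingredients are classical. The degree-zero case of our Lemma 1 is an instance of the invariance of Cauchy laws under Boole-type maps (Pitman and Williams, 1967; Letac, 1977). Its proof pairs the endpoints of a chord, as in Malmheden's solution of the Dirichlet problem. The positive polynomial operators of Jackson and Korovkin already yield *nonlinear* randomized roundings with polynomial distribution functions and mean squared error $O(1/k^2)$. What is new here is that random *affine* maps can have this property, with the optimal constant. In a related spirit, Pomatto et al. (2020) use distribution-dependent noise to turn moment inequalities into stochastic dominance.

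**Usage guidelines.** SP for a mixture is a statement about an average over its random draw. If one draw of (1) is shared by a whole cohort, the cohort is ranked exactly as by $f$, or exactly in reverse. The angle should therefore be drawn separately for each individual. It should also be drawn only once, since averaging repeated scores recovers $f$. Our results thus also show how little SP of a mixture implies about its components.

## 2. Problem Formulation

Examples are triples $(X,A,Y)$. The attribute $A$ takes $K$ values, each with positive probability, and $Y\in[-1,1]$. We write $\mathbb E_a$ and $\mathbb P_a$ for conditioning on $A=a$. Unless stated otherwise, the loss is $\ell(y,u)=(y-u)^2$.

We assume that the class $\mathcal F$ is closed under affine maps of the output: if $f\in\mathcal F$, then $sf+b\in\mathcal F$ for all real $s,b$. This covers linear and kernel models with an intercept, tree ensembles, and networks with a linear last layer. Let $\mathcal F_1$ consist of the members of $\mathcal F$ with values in $[-1,1]$. Up to rescaling, $\mathcal F_1$ is the bounded class of ADW.

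### 2.1 Fairness Definitions

A randomized predictor, or *mixture*, $Q\in\Delta(\mathcal F)$ draws $f\sim Q$ independently of the example and predicts $f(X)$. Expectations include this draw. Define

$$
\mathrm{loss}(Q)=\mathbb E\,\ell(Y,f(X)),\qquad
\Gamma_a(Q)=\sup_{z\in\mathbb R}\bigl|\mathbb P_a[f(X)\ge z]-\mathbb P[f(X)\ge z]\bigr|.
$$

**Definition 1 (Statistical parity).** $Q$ satisfies SP, or is *exactly fair*, if $\Gamma_a(Q)=0$ for all $a$.

**Definition 2 (Moment parity).** $Q$ satisfies $k$-moment parity if $\mathbb E_a[f(X)^j]$ is finite and independent of $a$ for $j=1,\dots,k$.

**Example 1 (One moment is not enough).** Let $X=0$ in one group and let $X$ be a uniform sign in the other. The predictor $f(x)=x$ has 1-moment parity. For a mixture of functions $sx+b$ with finite loss, the second moments of the two groups differ by $\mathbb E s^2$. So SP forces $s=0$.

**Example 2 (Two moments).** Let $X$ be uniform on $\{\pm\frac12\}$ in one group. In the other, let it equal $-1,0,1$ with probabilities $\frac18,\frac34,\frac18$. The fourth moments of $sX+b$ differ by $\frac3{16}s^4$, so every exactly fair finite mixture of affine functions consists of constants. Yet $f(x)=x$ has 2-moment parity, and (1) makes it exactly fair.

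### 2.2 Fair Regression

Given slacks $\varepsilon_a\ge0$, the problem of ADW is

$$
\min_Q\ \mathrm{loss}(Q)\quad\text{s.t.}\quad \Gamma_a(Q)\le\varepsilon_a\ \text{ for all }a. \tag{2}
$$

In Section 4 we compete with all feasible mixtures over $\mathcal F_1$ and output a mixture over $\mathcal F$. Example 2 shows that unbounded coefficients are needed to obtain SP from moments. If bounded scores are required, the final prediction can be clipped to $[-1,1]$. This increases neither $\Gamma_a$ nor the square loss.

## 3. Random Affine Maps

Our construction rests on one identity. Let $T_j$ be the Chebyshev polynomial defined by $T_j(\cos\omega)=\cos j\omega$.

**Lemma 1.** *Let $0\le h<1$ and $\sigma=\sqrt{1-h^2}$. Let $\Theta$ have density $p(\theta)=\frac1{2\pi}+\sum_{j=1}^kp_j\cos j\theta$ on the circle. Then for all $u\in[-1,1]$ and $\phi\in(0,\pi)$,*

$$
\mathbb P\left[\frac{\sigma u+\sin\Theta}{h+\cos\Theta}\ge\cot\phi\right]
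=\frac\phi\pi+\sum_{j=1}^k\frac{2p_j\sin j\phi}{j}\,T_j(\sigma u\sin\phi-h\cos\phi).
$$

The ratio is affine in $u$, and the right-hand side is a polynomial in $u$. It remains to choose $p$ so that the ratio has small variance.

We use Fejér's inequality (Fejér, 1916): every nonnegative trigonometric polynomial $r$ of degree at most $n$ satisfies

$$
\Bigl|\int r(\theta)e^{i\theta}\,d\theta\Bigr|\le\cos\frac{\pi}{n+2}\int r(\theta)\,d\theta. \tag{3}
$$

The extremal case is the Fejér–Korovkin kernel

$$
r_n(\theta)=\frac1{\pi(n+2)}\Bigl|\sum_{j=1}^{n+1}\sin\frac{j\pi}{n+2}\,e^{ij\theta}\Bigr|^2 .
$$

It is an even probability density of degree $n$ with $\int r_n(\theta)\cos\theta\,d\theta=\cos\frac\pi{n+2}$.

Fix $k\ge2$. Set $h=1/\sqrt2$ if $k=2$, and $h=0$ otherwise. Put $c=\cos(\pi/k)$ and $m=\int(h+\cos\theta)^2r_{k-2}(\theta)\,d\theta$. Draw $\Theta$ from the density $(h+\cos\theta)^2r_{k-2}(\theta)/m$, whose double zeros cancel the poles of the squared ratio. Define

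$$
S=\frac{m}{h+c}\cdot\frac1{h+\cos\Theta},\qquad
B=\frac{m}{\sigma(h+c)}\cdot\frac{\sin\Theta}{h+\cos\Theta}. \tag{4}
$$

For $k=2$, the map $f\mapsto Sf+B$ is (1). Let $v_2=3$, and let $v_k=\tan^2(\pi/k)$ for $k\ge3$.

**Theorem 1.** *The pair (4) has the following properties.*

1. *For every $z\in\mathbb R$, the function $P_z(u)=\mathbb P[Su+B\ge z]$ is a polynomial of degree at most $k$ on $[-1,1]$.*
2. *$\mathbb ES=1$ and $\mathbb EB=\mathbb E[SB]=0$. For $|u|\le1$, $\mathbb E(Su+B-u)^2\le v_k$.*
3. *If $k=2$, then $\mathbb ES^2=\mathbb EB^2=2$.*

By Chebyshev's inequality, the slope is negative with probability at most $v_k$. These rare reversals cannot be avoided.

**Proposition 1.** *If a random pair $(S,B)$ has property 1 for some $k$, and $S$ is bounded below, then $S=0$ almost surely.*

## 4. Fair Regression under Moment Parity

For $Q\in\Delta(\mathcal F_1)$, let $Q^{(k)}\in\Delta(\mathcal F)$ be the law of $Sf+B$, where $f\sim Q$ is independent of the pair (4).

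### 4.1 Reduction to Moment Constraints

Let $\mathbf d_a(Q)\in\mathbb R^k$ have coordinates

$$
d_{a,j}(Q)=\mathbb E_aT_j(f(X))-\mathbb E\,T_j(f(X)).
$$

These vectors all vanish exactly when $Q$ has $k$-moment parity. Expand $P_z=\sum_{j=0}^kc_j(z)T_j$, and define the seminorm $\|\mathbf d\|_{(k)}=\sup_z|\sum_{j=1}^kc_j(z)d_j|$.

**Theorem 2.** *For every $k\ge2$, every data distribution and every $Q\in\Delta(\mathcal F_1)$,*

$$
\Gamma_a(Q^{(k)})=\|\mathbf d_a(Q)\|_{(k)}\le\Gamma_a(Q),\qquad
\mathrm{loss}(Q^{(k)})\le\mathrm{loss}(Q)+v_k .
$$

*Moreover, $\|\mathbf d\|_{(k)}\le\frac2\pi\sum_j|d_j|/j$ for all $\mathbf d\in\mathbb R^k$. In particular, if $Q$ has $k$-moment parity, then $Q^{(k)}$ is exactly fair.*

*For a loss that is 1-Lipschitz in the prediction, replace $v_k$ by $\sqrt{v_k}$. For a loss whose derivative in the prediction is $L$-Lipschitz, replace it by $Lv_k/2$.*

The loss bounds hold for each example separately, so they also apply to the group losses in ADW's bounded group loss criterion. Since $P_z$ does not depend on the data, the passage from moments to independence also works for continuous attributes, and conditionally on $Y$.

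Theorem 2 lets us replace (2) by

$$
\min_{Q\in\Delta(\mathcal F_1)}\mathrm{loss}(Q)\quad\text{s.t.}\quad\|\mathbf d_a(Q)\|_{(k)}\le\varepsilon_a\ \text{ for all }a. \tag{5}
$$

Every $Q^\star\in\Delta(\mathcal F_1)$ feasible in (2) is feasible in (5). Conversely, if $Q$ is feasible in (5), then $Q^{(k)}$ is feasible in (2) with the same slacks. Excess square loss $\alpha$ therefore takes about $\pi/\sqrt\alpha$ moments, and no rounding.

Problem (5) depends on $Q$ through $k(K-1)+1$ expectations. The mean of a random vector in $\mathbb R^n$ is a convex combination of at most $n+1$ of its values. So $Q$ can be supported on $k(K-1)+2$ regressors, even when all slacks are zero.

### 4.2 Generalization Bounds

The constraints in (5) involve Lipschitz functions of $f$. Their sampling error is thus controlled by the worst-case Rademacher complexity $R_n(\mathcal F_1)$ of the regressors themselves. Suppose that $n_a$ of $n$ i.i.d. examples lie in group $a$.

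**Corollary 1.** *Suppose $R_n(\mathcal F_1)\le Cn^{-\beta}$ for all $n$, where $0<\beta\le1/2$. Let $\eta_a=C'k^2n_a^{-\beta}\sqrt{\ln(2kK/\delta)}$ for a suitable $C'$ depending only on $C$. Let $\widehat Q$ be feasible and $n^{-\beta}$-optimal in the empirical version of (5) with slacks $\varepsilon_a+\eta_a$. With probability at least $1-\delta$, for all $a$ and all $Q^\star\in\Delta(\mathcal F_1)$ feasible in (2),*

$$
\Gamma_a(\widehat Q^{(k)})\le\varepsilon_a+2\eta_a,\qquad
\mathrm{loss}(\widehat Q^{(k)})\le\mathrm{loss}(Q^\star)+v_k+\widetilde O(n^{-\beta}).
$$

### 4.3 Optimality

Our map ignores the distribution and is restricted to be affine. To leading order, neither restriction costs anything in the worst case.

**Theorem 3.** *For each $k\ge2$ there are distributions with $Y=X\in[-1,1]$ under which $f(x)=x$ has $k$-moment parity and zero loss, and for which the following hold as $k\to\infty$.*

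1. *With two groups, every exactly fair mixture of affine functions has loss at least $(1-o(1))\pi^2/k^2$.*
2. *With fewer than $2k^2$ groups, every exactly fair randomized function of $X$ has loss at least $(1-o(1))\pi^2/k^2$.*

Since $v_k=(1+o(1))\pi^2/k^2$, both bounds match Theorem 2. In ADW's normalization, with range $[0,1]$ and loss $(y-u)^2/2$, the sharp cost is $(1+o(1))\pi^2/(8k^2)$.

## 5. Fair Linear Regression

Now let $\mathcal F=\{x\mapsto\mathbf w\cdot\psi(x)\}$ for a finite-dimensional feature map with $\|\psi(x)\|\le1$. We assume an intercept, meaning that $\mathbf e\cdot\psi\equiv1$ for some vector $\mathbf e$. Shift the labels so that $\mathbb EY=0$. Write

$$
\boldsymbol\mu_a=\mathbb E_a\psi,\quad M_a=\mathbb E_a\psi\psi^\top,\quad M=\mathbb E\psi\psi^\top,\quad \mathbf y=\mathbb E[Y\psi].
$$

After removing redundant features, $M\succ0$. We measure a predictor by its improvement over the best constant, $\mathrm{gain}(Q)=\mathbb EY^2-\mathrm{loss}(Q)$.

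Let $\mathcal C$ be the set of pairs $(\bar{\mathbf w},V)$ such that

$$
V\succeq\bar{\mathbf w}\bar{\mathbf w}^\top,\qquad \boldsymbol\mu_a\cdot\bar{\mathbf w}\ \text{ and }\ \langle M_a,V\rangle\ \text{ do not depend on }a .
$$

By a Schur complement, these are semidefinite constraints. Let $\mathcal W$ be the set of averages $\mathbb E_Q\mathbf w$ of exactly fair mixtures with finite loss.

**Theorem 4.**

1. *$\mathcal W=\{\bar{\mathbf w}:(\bar{\mathbf w},V)\in\mathcal C\text{ for some }V\}$. An exactly fair mixture with positive gain exists if and only if $\mathbf y\not\perp\mathcal W$.*
2. *If the $\boldsymbol\mu_a$ are linearly independent, then $\mathcal W$ is the set of all regressors with 1-moment parity.*
3. *For two groups, part 2 applies unless $\boldsymbol\mu_0=\boldsymbol\mu_1$. In that case $\mathcal W$ is the whole space if $M_1-M_0$ is indefinite, and $\ker(M_1-M_0)$ otherwise.*
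4. *A maximizer of $2\mathbf y\cdot\bar{\mathbf w}-2\langle M+I,V\rangle$ over $\mathcal C$ yields an explicit exactly fair mixture $Q$. For every exactly fair $Q^\star$ with positive gain,*

$$
\mathrm{gain}(Q)\ge\frac{\mathrm{gain}(Q^\star)}{2+2\kappa},\qquad
\kappa=\frac{\mathbb E_{Q^\star}\|\mathbf w\|^2}{\mathbb E_{Q^\star}\mathbf w^\top M\mathbf w}\le\frac1{\lambda_{\min}(M)} .
$$

Part 2 bears on the zero-correlation estimator of Johnson et al. (2016), which ADW use as a baseline. Whenever two groups differ in their feature means, that regressor is the average of an exactly fair mixture, regardless of the higher moments of the data.

The situation is different for finite mixtures, such as those produced by iterative algorithms.

**Theorem 5.** *Given a finitely supported rational distribution with two groups, consider deciding whether some exactly fair mixture of linear regressors has positive gain. This problem is solvable in polynomial time. It becomes NP-hard if the mixture must be a single regressor, or have finite support, or satisfy $\mathbb Ef(X)^4<\infty$.*

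In summary, moment parity and statistical parity are separated by one universal randomization whose cost we determine to leading order. We do not give an efficient solver for (5) over general classes, and we do not claim that the factor in Theorem 4 is optimal.

## A. Proof of Lemma 1

First let $|u|<1$. Put $t=\sigma u\sin\phi-h\cos\phi$. By Cauchy–Schwarz, $t^2\le\sigma^2u^2+h^2<1$, so $t=\cos\omega$ for some $\omega\in(0,\pi)$. We have

$$
\frac{\sigma u+\sin\theta}{h+\cos\theta}-\cot\phi=\frac{N(\theta)}{(h+\cos\theta)\sin\phi},\qquad N(\theta)=t-\cos(\theta+\phi).
$$

Let $\theta_0=\arccos(-h)\in[\pi/2,\pi)$, so that $\sin\theta_0=\sigma$. Work on the period $(-\theta_0,2\pi-\theta_0)$. The denominator is positive to the left of $\theta_0$ and negative to its right.

The numerator satisfies $N(\pm\theta_0)=\sigma(u\pm1)\sin\phi$. It is therefore negative at both ends of the period and positive at $\theta_0$. So its unique upcrossing $\theta_1$ lies in $(-\theta_0,\theta_0)$, and its unique downcrossing $\theta_2$ lies in $(\theta_0,2\pi-\theta_0)$.

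Upcrossings of $N$ are congruent to $\omega-\phi$ modulo $2\pi$. Both $\theta_1$ and $\omega-\phi$ lie in $(-\pi,\pi)$, so $\theta_1=\omega-\phi$. The next zero is $\theta_2=2\pi-\omega-\phi$.

Up to endpoints, the event in the lemma is thus $\Theta\in(\theta_1,\theta_0)\cup(\theta_2,2\pi-\theta_0)$. Let $G(\theta)=\int_0^\theta p$. Since $p$ is even and periodic, $G(2\pi-\theta)=1-G(\theta)$. The probability of the event is

$$
G(\theta_0)-G(\omega-\phi)+\bigl(1-G(\theta_0)\bigr)-\bigl(1-G(\omega+\phi)\bigr)=G(\omega+\phi)-G(\omega-\phi).
$$

Integrating $p$ term by term gives $\phi/\pi+\sum_j(2p_j/j)\sin j\phi\cos j\omega$, and $\cos j\omega=T_j(t)$.

For $u=\pm1$, the ratio has no atoms, because $N$ has at most two zeros per period. It is also the almost sure limit of the ratios with $|u|<1$. The formula extends by continuity. ∎

## B. Proofs of Theorem 1 and Proposition 1

**Theorem 1.** The density of $\Theta$ is an even trigonometric polynomial of degree $k$. Since $h+c>0$, the variable $Su+B$ is a positive multiple of the ratio in Lemma 1. This proves property 1.

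Cancelling the denominators against the density and using $\int r_{k-2}\cos\theta\,d\theta=c$, we get

$$
\mathbb ES=1,\qquad \mathbb ES^2=\frac m{(h+c)^2},\qquad
\mathbb EB^2=\frac{m}{\sigma^2(h+c)^2}\int r_{k-2}(\theta)\sin^2\theta\,d\theta .
$$

Both $B$ and $SB$ are integrable and odd in $\Theta$, so their means vanish. Hence, for $|u|\le1$,

$$
\mathbb E(Su+B-u)^2=(\mathbb ES^2-1)u^2+\mathbb EB^2\le\mathbb ES^2+\mathbb EB^2-1 .
$$

If $k=2$, then $r_0$ is uniform, $c=0$, $h=\sigma=1/\sqrt2$ and $m=1$. This gives $\mathbb ES^2=\mathbb EB^2=2$.

If $k\ge3$, then $h=0$, $\sigma=1$ and $\int r_{k-2}\sin^2\theta\,d\theta=1-m$. The bound becomes

$$
\frac{m(2-m)}{c^2}-1\le\frac1{c^2}-1=\tan^2\frac\pi k.\qquad∎
$$

**Proposition 1.** Apply Lagrange interpolation to $P_z$. The law of $Su+B$ is then a signed combination of $k+1$ fixed laws, with coefficients polynomial in $u\in[-1,1]$. So for fixed $t>0$, the function $F(\xi)=\mathbb Ee^{i\xi S+itB}$ agrees with a polynomial on $[-t,t]$.

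Since $S$ is bounded below, $F$ is holomorphic in the upper half-plane and continuous on its closure. By Schwarz reflection, the difference between $F$ and the polynomial vanishes identically. As $|F|\le1$ on the real line, the polynomial is constant. Thus $\mathbb Ee^{i\xi S+itB}=\mathbb Ee^{itB}$ for all real $\xi$. Letting $t\to0$ gives $\mathbb Ee^{i\xi S}\equiv1$. ∎

## C. Proofs of Theorem 2 and Corollary 1

**Disparity.** By independence of $(S,B)$,

$$
\mathbb P_a[Sf(X)+B\ge z]-\mathbb P[Sf(X)+B\ge z]=\mathbb E_aP_z(f(X))-\mathbb EP_z(f(X))=\sum_{j=1}^kc_j(z)\,d_{a,j}(Q).
$$

This proves $\Gamma_a(Q^{(k)})=\|\mathbf d_a(Q)\|_{(k)}$.

For fixed $(S,B)$, the set $\{u:Su+B\ge z\}$ is a half-line. The probabilities that $f(X)$ lies in a half-line under $\mathbb P_a$ and under $\mathbb P$ differ by at most $\Gamma_a(Q)$. For left half-lines, this follows by taking limits and complements. Averaging over $(S,B)$ gives $\Gamma_a(Q^{(k)})\le\Gamma_a(Q)$.

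For $j\ge1$,

$$
c_j(z)=\frac2\pi\,\mathbb E\int_0^\pi\mathbf 1\{S\cos\omega+B\ge z\}\cos j\omega\,d\omega .
$$

The integration is over an interval that is empty or has an endpoint at $0$ or $\pi$. Hence $|c_j(z)|\le2/(\pi j)$.

**Loss.** Given $(f,X,Y)$, the perturbation $Sf(X)+B-f(X)$ has mean zero and second moment at most $v_k$. The three loss bounds follow by expanding the square, by Cauchy–Schwarz, and by Taylor's theorem, respectively. ∎

**Corollary 1.** We use Lemma 2 of ADW in rescaled form. If $\varphi(y,u)$ is bounded by an absolute constant and is $L$-Lipschitz in $u$, with $L\ge1$, then with probability at least $1-\delta'$,

$$
\sup_{f\in\mathcal F_1}\bigl|(\widehat{\mathbb E}-\mathbb E)\varphi(Y,f(X))\bigr|=O\Bigl(LR_n(\mathcal F_1)+L\sqrt{\ln(2/\delta')/n}\Bigr).
$$

Apply this to the loss. Apply it also to each $T_j$, which is $j^2$-Lipschitz on $[-1,1]$, within each group and in the pooled sample. Take a union bound, and extend the bounds to mixtures by linearity.

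Since $\sum_{j\le k}j^2/j\le k^2$, we obtain $\|\widehat{\mathbf d}_a(Q)-\mathbf d_a(Q)\|_{(k)}\le\eta_a$ for all $Q$ and $a$. So $Q^\star$ is empirically feasible, which gives $\mathrm{loss}(\widehat Q)\le\mathrm{loss}(Q^\star)+\widetilde O(n^{-\beta})$. Also $\|\mathbf d_a(\widehat Q)\|_{(k)}\le\varepsilon_a+2\eta_a$. Theorem 2 finishes the proof. ∎

## D. Proof of Theorem 3

### D.1 Two Groups

**The distribution.** Fix a real, even, smooth, compactly supported function $\hat g$ that equals 1 on $[-1,1]$ and nowhere else. Write $\hat g(t)=\int e^{itv}g(v)\,dv$, where $g$ is real, even and integrable. Its positive and negative parts satisfy $H:=\int g^+=1+\int g^-$.

Let $U$ have law $g^+/H$ in group 0 and $(\delta_0+g^-)/H$ in group 1. In both groups, let $X=\sin(U/k)$ with probability $1/2$, and otherwise let $X$ be a uniform sign. Then $\mathbb EX=0$ and $\mathbb EX^2\ge1/2$. For bounded $\varphi$ on $[-1,1]$,

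$$
2H\bigl(\mathbb E_1\varphi(X)-\mathbb E_0\varphi(X)\bigr)=\varphi(0)-\int\varphi(\sin(v/k))\,g(v)\,dv. \tag{6}
$$

If $\varphi$ is a polynomial of degree at most $k$, then $\varphi(\sin(v/k))$ is a combination of exponentials $e^{itv}$ with $|t|\le1$. So (6) vanishes, and $f(x)=x$ has $k$-moment parity.

**The lower bound.** Suppose that, along a subsequence, there are exactly fair mixtures $S_kx+B_k$ with $k^2\,\mathrm{loss}\to L<\infty$. Their loss equals $\mathbb E(S_k-1)^2\,\mathbb EX^2+\mathbb EB_k^2$. So $S_k\to1$ in probability. Along a further subsequence, $kB_k$ converges in law to some $B_\infty$ with $\mathbb EB_\infty^2\le L$.

By SP and (6), for every real $t$,

$$
\mathbb Ee^{itkB_k}=\int\mathbb Ee^{it(kS_k\sin(v/k)+kB_k)}g(v)\,dv .
$$

Slutsky's theorem and dominated convergence give $(1-\hat g(t))\,\mathbb Ee^{itB_\infty}=0$. So the characteristic function of $B_\infty$ vanishes outside $[-1,1]$.

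Such a variable has second moment at least $\pi^2$ (Bohman, 1960). Indeed, for each integer $n\ge1$, the law of $B_\infty/n$ modulo $2\pi$ has a density that is a trigonometric polynomial of degree at most $n$. By (3),

$$
\mathbb EB_\infty^2\ge2n^2\bigl(1-\mathbb E\cos(B_\infty/n)\bigr)\ge2n^2\Bigl(1-\cos\frac\pi{n+2}\Bigr)\longrightarrow\pi^2 .
$$

Hence $L\ge\pi^2$. ∎

### D.2 Arbitrary Predictors

**The distribution.** Let $q=\lceil\sqrt k\rceil$, and let $\chi(\theta)=(1+\sin\theta)^q/C_q$ be normalized to a probability density. By convexity, its even part $\bar\chi$ is at least $1/C_q$.

Take equally likely groups $(j,\pm)$ for $k<j\le k^2$. In group $(j,\pm)$, let $X$ be the cosine of an angle with density $\bar\chi(\theta)\pm\cos(j\theta)/C_q$. The first $k$ moments of $X$ agree across groups, by orthogonality.

Marginally, $X$ has the law of $\cos\Theta$ with $\Theta\sim\chi$. The loss depends only on this marginal, so we evaluate it in this representation.

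**The prediction cannot locate the angle.** Let $Z$ be an exactly fair prediction generated from $X$, and let $E$ be a Borel set. The function $F_E(\theta)=\mathbb P[Z\in E\mid X=\cos\theta]$ is even. Comparing groups $(j,+)$ and $(j,-)$ shows that its Fourier coefficients vanish for $k<|j|\le k^2$. Those of $F_E\chi$ therefore vanish for $k+q<|j|\le n$, where $n=k^2-q$.

The convolution of $F_E\chi$ with $r_n$ is thus a nonnegative trigonometric polynomial of degree at most $k+q$. Convolution preserves the integral and multiplies the first Fourier coefficient by $\cos\frac\pi{n+2}$. By (3),

$$
\bigl|\mathbb E[e^{i\Theta}\mathbf 1\{Z\in E\}]\bigr|\le\rho\,\mathbb P[Z\in E],\qquad
\rho=\frac{\cos\frac\pi{k+q+2}}{\cos\frac\pi{n+2}}=1-(1+o(1))\frac{\pi^2}{2k^2}.
$$

Since $E$ is arbitrary, $|\mathbb E[e^{i\Theta}\mid Z]|\le\rho$ almost surely. Every function $\widehat\Theta$ of $Z$ then satisfies

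$$
\mathbb E\bigl[2-2\cos(\Theta-\widehat\Theta)\bigr]\ge2-2\rho .
$$

**From angles to loss.** Fix $\eta\in(0,1)$. Let $\widehat\Theta$ be the arccosine of $Z$ after clipping to $[-\eta,\eta]$. On the event $\Theta\in[\arccos\eta,\arccos(-\eta)]$,

$$
2-2\cos(\Theta-\widehat\Theta)\le(\Theta-\widehat\Theta)^2\le\frac{(X-Z)^2}{1-\eta^2}.
$$

The function $1+\sin\theta$ has its only maximum at $\pi/2$. So the complementary event has probability exponentially small in $q$, which is $o(k^{-2})$. It follows that

$$
\mathbb E(X-Z)^2\ge(1-\eta^2)(1-o(1))\frac{\pi^2}{k^2},
$$

uniformly over exactly fair $Z$. Now let $\eta\to0$. ∎

## E. Proof of Theorem 4

**From a mixture to $\mathcal C$.** Since $M\succ0$, finite loss means $\mathbb E_Q\|\mathbf w\|^2<\infty$. SP then implies 2-moment parity, so $(\mathbb E_Q\mathbf w,\mathbb E_Q\mathbf w\mathbf w^\top)\in\mathcal C$.

**From $\mathcal C$ to a mixture.** Let $(\bar{\mathbf w},V)\in\mathcal C$ and $R^2=\operatorname{tr}V$. If $R=0$, predict zero. Otherwise, we first realize these moments on the sphere of radius $R$, in the manner of Sturm and Zhang (2003).

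Take an eigendecomposition $V-\bar{\mathbf w}\bar{\mathbf w}^\top=\sum_j\lambda_j\mathbf v_j\mathbf v_j^\top$, and let $s=\sum_j\lambda_j=R^2-\|\bar{\mathbf w}\|^2$. If $s=0$, set $\mathbf w=\bar{\mathbf w}$. If $s>0$, the equation $\|\bar{\mathbf w}+t\mathbf v_j\|^2=R^2$ has two roots with product $-s$. The mean-zero law on these roots has variance $s$. Pick $j$ with probability $\lambda_j/s$, draw $t$ from that law, and set $\mathbf w=\bar{\mathbf w}+t\mathbf v_j$.

In both cases $\|\mathbf w\|=R$, $\mathbb E\mathbf w=\bar{\mathbf w}$ and $\mathbb E\mathbf w\mathbf w^\top=V$. So $\mathbf w\cdot\psi/R$ is a mixture over $\mathcal F_1$ with 2-moment parity. By Theorem 2 with $k=2$, the regressor with coefficients $S\mathbf w+RB\mathbf e$ is exactly fair. By Theorem 1, its average is $\bar{\mathbf w}$, and its prediction has second moment $2\langle M,V\rangle+2R^2$. Its gain is therefore

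$$
2\mathbf y\cdot\bar{\mathbf w}-2\langle M+I,V\rangle. \tag{7}
$$

**Part 1.** The two directions above identify $\mathcal W$. A mixture with moments $(\bar{\mathbf w},V)$ has gain $2\mathbf y\cdot\bar{\mathbf w}-\langle M,V\rangle$, so positive gain requires $\mathbf y\cdot\bar{\mathbf w}\ne0$. Conversely, if $\mathbf y\cdot\bar{\mathbf w}\ne0$, multiply the predictor by a small constant of the same sign. This preserves SP and gives positive gain.

**Part 2.** Necessity is clear. Let $\bar{\mathbf w}$ have 1-moment parity. By linear independence, there is a vector $\mathbf g$ with $2\boldsymbol\mu_a\cdot\mathbf g=-\langle M_a,\bar{\mathbf w}\bar{\mathbf w}^\top+I\rangle$ for all $a$. Set

$$
V=\bar{\mathbf w}\bar{\mathbf w}^\top+(I+\mathbf e\mathbf g^\top)(I+\mathbf e\mathbf g^\top)^\top .
$$

Using $M_a\mathbf e=\boldsymbol\mu_a$ and $\mathbf e^\top M_a\mathbf e=1$, we get $\langle M_a,V\rangle=\|\mathbf g\|^2$ for all $a$. So $(\bar{\mathbf w},V)\in\mathcal C$.

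**Part 3.** Since $\mathbf e\cdot\boldsymbol\mu_a=1$, two distinct means are linearly independent. Suppose the means coincide, and let $D=M_1-M_0$. Then $\bar{\mathbf w}\in\mathcal W$ if and only if $\bar{\mathbf w}^\top D\bar{\mathbf w}+\langle D,\Sigma\rangle=0$ for some $\Sigma\succeq0$. If $D$ is indefinite, some $\Sigma$ of rank at most one solves this. If $D$ is semidefinite, both terms must vanish, which is possible exactly when $D\bar{\mathbf w}=0$.

**Part 4.** The set $\mathcal C$ is closed and contains the origin, and (7) has bounded superlevel sets on it. So a maximizer exists. Let $(\bar{\mathbf w},V)$ be the moments of $Q^\star$, and let $\tau=1/(2+2\kappa)$. The pair $(\tau\bar{\mathbf w},\tau^2V)$ lies in $\mathcal C$. Its value in (7) is

$$
2\tau\,\mathbf y\cdot\bar{\mathbf w}-\tau^2(2+2\kappa)\langle M,V\rangle=\tau\,\mathrm{gain}(Q^\star).\qquad∎
$$

## F. Proof of Theorem 5

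**Unrestricted mixtures.** By Theorem 4, $\mathcal W$ is one of three explicit rational subspaces. Selecting the right one and testing $\mathbf y\perp\mathcal W$ requires only Gaussian elimination and a semidefiniteness test for a given matrix.

**Hardness.** We reduce from PARTITION: given positive integers $s_1,\dots,s_d$, decide whether $\sum_i\pm s_i=0$ for some choice of signs. In $\mathbb R^{d+1}$, with standard basis $\mathbf e_0,\dots,\mathbf e_d$, set

$$
\mathbf p_0=\mathbf q_0=\sum_{i\ge1}s_i\mathbf e_i,\qquad \mathbf p_i=\mathbf e_0+\mathbf e_i,\quad\mathbf q_i=\mathbf e_0-\mathbf e_i\quad(i\ge1).
$$

The two groups are equally likely. Draw $i$ uniformly from $\{0,\dots,d\}$, and generate $X$ as follows.

- In group 0, $X$ is uniform on the list $\mathbf p_i,-\mathbf p_i,\mathbf q_i,-\mathbf q_i$.
- In group 1, $X=0$ with probability $1/2$. Otherwise $X=\pm\mathbf p_i\pm\mathbf q_i$ with independent uniform signs.

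Let $Y=X_0/2$, and let $\psi(x)$ be a fixed rational multiple of $(1,x)$.

For $f(x)=\mathbf w\cdot x+b$, write $u_i=\mathbf w\cdot\mathbf p_i$ and $t_i=\mathbf w\cdot\mathbf q_i$. Given $i$, the variable $\mathbf w\cdot X$ is symmetric with second moment $(u_i^2+t_i^2)/2$ in both groups. Its fourth moment is larger in group 1 by $3u_i^2t_i^2$. Hence

$$
\mathbb E_1f(X)^4-\mathbb E_0f(X)^4=\frac3{d+1}\sum_{i=0}^du_i^2t_i^2 .
$$

An exactly fair mixture with finite fourth moment must therefore have $u_it_i=0$ for all $i$, almost surely. This says that $w_i^2=w_0^2$ for all $i$ and $\sum_{i\ge1}w_is_i=0$. If there is no partition, then $\mathbf w=0$ almost surely, and the gain is not positive.

If there is a partition, let $w_0=1$ and let $w_1,\dots,w_d$ be its signs. For each $i$, one of $u_i,t_i$ vanishes, so $\mathbf w\cdot X$ has the same law in both groups. Moreover,

$$
\mathbb E[Y\,\mathbf w\cdot X]=\frac d{2(d+1)}>0 .
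$$

A small positive multiple of this single regressor is thus exactly fair and has positive gain. This proves hardness under all three restrictions. ∎
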